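# Novel Sequences and the Limits of Molecular Fitness Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Fitness landscapes are routinely estimated by fitting a density to related sequences. Weinstein, Amin, Frazer and Marks showed that shared ancestry can prevent fitness from being identified even with infinite data. We determine the size of this limit for sequences of length $L$ over $B$ letters that evolve, with epistasis, on an unobserved coalescent tree. A sample is worth about one observed substitution per distinct sequence. With infinite data, the minimax error for Potts models, and for any fixed interaction order, is $B^{-L/2+o(L)}$, whereas maximum likelihood density estimation can have error bounded away from zero. The optimal exponent is attained by an explicit objective that scores each sequence when it first appears and uses no tree. This objective satisfies an oracle inequality for arbitrary models. For a wide range of finite sample sizes $N$ it is also optimal, and the effective sample size is only $L\log N$.

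## 1 Introduction

Predicting the effect of a mutation is central to variant interpretation and protein design. A widely used method fits a generative model to a protein family and reads off differences in log probability. The sequences in a family share ancestors, however, so their distribution $p_0$ need not equal the stationary distribution $p^\infty$ that encodes fitness.

Weinstein et al. [1] made this problem precise. In a diffusion approximation, they proved that fitness is not identifiable from infinitely many sequences. They also showed that a misspecified density model can estimate fitness better than $p_0$ itself, and large protein language models exhibit a similar effect [2]. Non-identifiability means that the best achievable error is positive. It leaves open how large that error is, and whether density estimation comes close to it.

We answer both questions for discrete sequences on a Kingman coalescent, the kind of model simulated in [1]. First, the information in a sample is bounded by a constant times its number of distinct sequences (Sec. 3). Second, an explicit training objective extracts information at this rate for any model of fitness (Sec. 4). Our main result concerns infinite data (Sec. 5). An unrestricted landscape cannot be estimated accurately, but a landscape of fixed interaction order can be recovered from $p_0$ with error $B^{-L/2+o(L)}$, and this exponent is optimal. Thus density estimation can miss the true limit by a factor exponential in $L$. Proofs are in Appendix A.

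## 2 Coalescent Models of Fitness and Phylogeny

**Fitness.** Let $\mathcal X=\{1,\dots,B\}^L$ with $B\ge2$ and Hamming distance $\operatorname{dist}$. Write $x\sim y$ if $\operatorname{dist}(x,y)=1$. Each sequence has $D=(B-1)L$ neighbors. For a scaled log fitness $f:\mathcal X\to\mathbb R$, define
$$\nabla f(x,y)=f(y)-f(x),\qquad \|f\|=\max_{x\sim y}|\nabla f(x,y)|,\qquad \mathcal F=\{f:\|f\|\le\Delta\}.$$
So $\|\hat f-f\|$ is the largest error in the effect of any mutation on any background. The class $\mathcal F$ allows epistasis of every order, and we make no mixing assumption.

A lineage moves from $x$ to $y\sim x$ at rate $Q_f(x,y)=g(\nabla f(x,y))$. The known function $g$ is positive and continuously differentiable, with $g'>0$ and $g(s)=e^sg(-s)$. The standard example is $g(s)=\mu s/(1-e^{-s})$. The generator $Q_f$ has stationary distribution $p_f^\infty\propto e^f$ [3].

**Phylogeny.** The tree is Kingman's coalescent [4], in which each pair of lineages merges at rate 1. We observe only the leaf sequences $X_1,\dots,X_N$, with $N\le\infty$. There are two versions.

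- In the *stationary model*, the root is drawn from $p_f^\infty$.
- In the *general model*, the lineages at height 1 receive i.i.d. sequences from an arbitrary unknown distribution. This distribution may be random, independently of the tree below.

The stationary model is a special case of the general one. Our lower bounds hold in the stationary model. Our upper bounds hold in the general model, so they assume nothing about the deeper phylogeny or about equilibrium. By exchangeability, the leaves are i.i.d. given a random distribution $p_0$, and observing $N=\infty$ leaves is equivalent to observing $p_0$.

**Notation.** Let $S_m=\{X_1,\dots,X_m\}$ and $K_m=|S_m|$, and let $\hat p_m$ be the empirical distribution of $X_{1:m}$. We call $X_{m+1}$ *novel* if it is not in $S_m$. Put $m_0=L^4$. Constants $c,C>0$ depend only on $B,\Delta,g$ and, in Thm. 5.1(b), the interaction order. We take $L$ sufficiently large. "With high probability" (w.h.p.) and $o(1)$ refer to $L\to\infty$, uniformly in all other quantities.

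## 3 Information Limits

An infinite coalescent tree has infinite total length and carries infinitely many substitutions. When the tree is hidden, however, only about one substitution per distinct sequence is informative.

**Theorem 3.1** (Distinct sequences bound the information). *Consider the stationary model with $m_0\le N\le\infty$. Let $\kappa\ge L\log L$ satisfy $\mathbb P_f(K_N\le\kappa)\ge0.9$ for all $f\in\mathcal F$. Let $\mathcal V$ be a $d$-dimensional space of functions on $\mathcal X$ that contains no nonzero constant. For every estimator $\tilde f$ there is an $f\in\mathcal V\cap\mathcal F$ with*
$$\mathbb P_f\Big(\|\tilde f-f\|\ge c\min\{1,\sqrt{d/\kappa}\}\Big)\ge\tfrac12 .$$

We may always take $\kappa=B^L$, or $\kappa=CL\log N$ (Lemma A.1). For unrestricted landscapes $d=B^L-1$, so the error is at least a constant even with infinite data. This is a discrete counterpart of the non-identifiability in [1]. For smaller models the infinite-data bound is exponentially small, and density estimation does not approach it.

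**Proposition 3.2** (Error of density estimation). *In the stationary model with $f=0$, let $q$ be any distribution with the same one-site marginals as $p_0$. Then $\mathbb E\|\log q-f\|^2\ge c$.*

This covers $p_0$ itself. It also covers the maximum likelihood projection of $p_0$ onto the site-independent model, the Potts model, or any larger exponential family.

## 4 Learning from Novel Sequences

In a large sample, a novel sequence is almost always a single mutant of a randomly chosen earlier one. Define
$$\lambda_m^f(y)=\frac2m\sum_{z\sim y}\hat p_m(z)\,g(\nabla f(z,y))\qquad (y\notin S_m).$$

**Proposition 4.1** (Law of novel sequences). *For $f\in\mathcal F$ and $m\ge L$,*
$$\mathbb E\sum_{y\notin S_m}\big|\mathbb P_f(X_{m+1}=y\mid X_{1:m})-\lambda^f_m(y)\big|\le C(L/m)^{3/2}\log^2m .$$

These errors are summable in $m$ and polynomial in $L$. We can therefore use the approximation at every step after $m_0$, until all $B^L$ sequences have appeared. Let $\mathcal N=\{m_0\le m<N:X_{m+1}\text{ is novel}\}$ and define the *novelty likelihood*
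$$\ell_N(f')=\sum_{m\in\mathcal N}\log\lambda_m^{f'}(X_{m+1})-\sum_{m_0\le m<N}\ \sum_{y\notin S_m}\lambda_m^{f'}(y). \tag{1}$$
By Prop. 4.1 it is almost surely finite even for $N=\infty$. Given a finite model $\mathcal M\subset\mathcal F$, let $\hat f$ maximize $\ell_N$ over $\mathcal M$. For example, $\mathcal M$ may be a neural network with weights of finite precision, in which case $\log_2|\mathcal M|$ is at most its size in bits. We do not require $f\in\mathcal M$.

Our first loss has one term for each novel sequence:
$$\mathcal E_N(f')=\sum_{m\in\mathcal N}\big(\log\lambda_m^{f'}(X_{m+1})-\log\lambda_m^f(X_{m+1})\big)^2 .$$
If $X_{m+1}$ has just one neighbor in $S_m$, its term is comparable to the squared error in the effect of that mutation.

**Theorem 4.2** (Oracle inequality). *Let $f\in\mathcal F$, $m_0\le N\le\infty$ and $\delta\in(0,1)$. With probability at least $1-\delta-o(1)$,*
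$$\mathcal E_N(\hat f)\le C\min_{f'\in\mathcal M}\mathcal E_N(f')+C\log(4|\mathcal M|/\delta).$$

The estimation error per novel sequence is thus $O(\log|\mathcal M|/(K_N-K_{m_0}))$. There is no term for phylogenetic bias, and enlarging the model costs only its description length.

For finite data we can use the loss of a mutational scan, averaged over all single mutants of all observed sequences:
$$\mathcal R_N(f')=\frac1D\sum_z\hat p_N(z)\sum_{y\sim z}\big(\nabla(f'-f)(z,y)\big)^2 .$$

**Theorem 4.3** (Finite data). *Let $L^5\le N\le\exp(L^{1/3})$ and $f\in\mathcal F$. With probability at least $1-\delta-o(1)$,*
$$\mathcal R_N(\hat f)\le C\min_{f'\in\mathcal M}\mathcal R_N(f')+\frac C\delta\cdot\frac{L+\log|\mathcal M|}{L\log N}.$$
*Conversely, there is a model of site-independent landscapes with $\log|\mathcal M|\le L$ on which every estimator has $\mathcal R_N\ge c/\log N$ with probability at least $1/2$, for some $f\in\mathcal M$.*

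## 5 Infinite Data

For $y\in\mathcal X$, let $y^+$ be the neighbor of $y$ that is most probable under $p_0$. We average the error over one mutation leading to every possible sequence:
$$\mathcal R_\infty(f')=B^{-L}\sum_{y\in\mathcal X}\big(\nabla(f'-f)(y^+,y)\big)^2 .$$
Let $\mathcal F_k\subset\mathcal F$ consist of the sums of functions that each depend on at most $k$ sites. Potts models are the case $k=2$. No sparsity is assumed.

**Theorem 5.1** (The infinite-data limit). *Let $N=\infty$.*

*(a) For every $f\in\mathcal F$ and finite $\mathcal M\subset\mathcal F$, w.h.p.*
$$\mathcal R_\infty(\hat f)\le C\min_{f'\in\mathcal M}\mathcal R_\infty(f')+C\,\frac{\log|\mathcal M|+L^C}{B^L}.$$

*(b) Fix $k\ge1$, and let $\mathcal M$ be a smallest $B^{-L}$-net of $\mathcal F_k$ in $\|\cdot\|$. For every $f\in\mathcal F_k$, w.h.p.*
$$\|\hat f-f\|\le B^{-L/2}e^{CL/\log L}.$$

Thm. 3.1 gives the matching lower bound $cB^{-L/2}$, so **the minimax error over $\mathcal F_k$ is $B^{-L/2+o(L)}$**. Since $|\log p^\infty_{\hat f}-\log p_f^\infty|\le L\|\hat f-f\|$ everywhere, the whole stationary distribution is recovered with exponentially small relative error.

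The intuition is as follows. A sequence of frequency $p$ produces a given unseen neighbor when $\log m$ is of order $1/p$. That neighbor then has frequency about $1/m$. Its negative log frequency is roughly an exponential variable whose rate is proportional to the substitution rate. The tail of $p_0$ therefore holds $B^L$ separate measurements of mutation effects. Density estimation weights each sequence by its frequency and discards almost all of them.

## 6 Related Work

The closest work is [1], which builds on the result of Ho and Ané [5] that the mean of an Ornstein–Uhlenbeck process cannot be consistently estimated on trees of bounded height. The effect of phylogeny on inferred couplings is studied in [6, 7]. Estimating fitness from substitutions is an established practice, either by counting them on a reconstructed tree [8] or by fitting a neural substitution model [9]. Bresler et al. [10] give guarantees for learning Ising models when the dynamics are observed. To our knowledge, the size of the infinite-data limit with a hidden tree had not been determined.

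Several of our ideas come from population genetics. In the infinite alleles model, the number of distinct alleles is sufficient for the mutation rate and grows logarithmically [11]. Thm. 3.1 is an analogue for parent-dependent rates, where no formula for the likelihood is known. Its proof reads the sampling recursion of [12] as an urn in the style of Hoppe [13].

The function $\lambda_m^f$ is the leading term of the conditional sampling approximation of Stephens and Donnelly [14], and Eqn. 1 is a product of approximate conditionals in the spirit of [15]. Earlier asymptotic analyses fix the set of types, and take either small mutation rates [16] or large samples in which the types have limiting frequencies [17, 18]. We need control at the first appearance of each of exponentially many types. The martingale argument for Thm. 4.2 is standard for counting processes [19].

## 7 Discussion

Restricting the model has two different uses. In density estimation, misspecification filters out some phylogenetic noise [1]. With the novelty likelihood, the model only needs to be small relative to the number of distinct sequences. In that case non-identifiability is a negligible obstacle. The serious obstacle is that distinct sequences accumulate slowly.

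Thm. 5.1 describes the information in $p_0$ and does not give a practical sample size: its proof uses sequences that appear after iterated exponential waiting times. Thm. 4.3 is the relevant statement for finite data. Our upper and lower bounds are in the same loss in Thms. 4.3 and 5.1(b), and in different losses at other sample sizes. We assume bounded mutation effects and a coalescent of known time scale near the leaves, and we do not address computation. Other tree priors remain open.

## A Proofs

### A.1 Preliminaries

All rates between neighbors lie in $[c,C]$. Put $\theta=2Dg(\Delta)\asymp L$, so the total rate out of any sequence is at most $\theta/2$.

We use the following facts from [4]. The times $T_i$ spent with $i$ lineages are independent exponentials of rate $\binom i2$, independent of the order of mergers. When $m$ leaves have $j$ ancestors, the family sizes, listed in random order, are uniform over compositions of $m$ into $j$ positive parts. They are independent of the tree above.

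Let $V_m$ be the number of lineages at height 1 plus the number of substitutions below height 1, in the tree of the first $m$ leaves. Define
$$b_m(y)=\sum_{z\sim y}\hat p_m(z),\qquad \gamma_m=\frac1D\sum_{y\in S_m}b_m(y)+\frac1D\sum_y\Big(b_m(y)-\max_{z\sim y}\hat p_m(z)\Big).$$
Thus $\gamma_m$ measures how often a random mutant is already observed or has an ambiguous parent.

**Lemma A.1.** *Let $m\ge L$.*

1. *$K_m\le V_m$ and $\mathbb EV_m^2\le C(L\log m)^2$.*
2. *Each of $\mathbb E\,p_0(S_m^c)$, $\mathbb P(p_0(X_1)\le1/m)$ and $(\mathbb E\|\hat p_m-p_0\|_1)^2$ is at most $CL\log m/m$.*
3. *Given the tree, if two leaves have not merged by height $t\le1$, their distance stochastically dominates $\mathrm{Bin}(L,ct)$. Moreover $\mathbb P(\operatorname{dist}(X_1,X_2)\le r)\le C(r+1)/L$.*
4. *$\mathbb E\gamma_m\le C\sqrt{\log m/L}$.*
5. *For every function $f$, $\mathrm{KL}(p_f^\infty\|\mathrm{Uniform})\le L\|f\|^2/2$.*

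*Proof.* (1) The length of the tree below height 1 is at most $1+\sum_{i=2}^m iT_i$, which has second moment $O(\log^2m)$. This length bounds the number of lineages at height 1. The substitutions are dominated by a Poisson process of rate $\theta/2$.

(2) The probability $\mathbb E\,p_0(S_m^c)$ that $X_{m+1}$ is novel decreases in $m$, so it is at most $\mathbb EK_m/m$. The second bound follows because $(1-p)^m\ge1/4$ for $p\le1/m$. Given $p_0$, a sequence of probability $p$ contributes at most $2\sqrt{p/m}\sqrt{\min(1,mp)}$ to $\mathbb E\|\hat p_m-p_0\|_1$. It contributes at least $\frac12\min(1,mp)$ to $\mathbb EK_m$. Cauchy–Schwarz gives the third bound.

(3) Condition on the first leaf and follow the second lineage down from height $t$. An agreeing site starts to disagree at rate at least $c$, and a disagreeing site starts to agree at rate at most $C$. The disagreement indicators therefore dominate independent two-state chains started at 0, which gives the first claim. For the second, the merger time has density at most 1, and $\mathbb P(\mathrm{Bin}(L,ct)\le r)\le e^{-cLt/8}$ once $cLt\ge2r$.

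(4) Let $\beta(z)$ be the $\hat p_m$-mass within distance 2 of $z$, and let $\chi=\sum_z\hat p_m(z)\beta(z)$. By (3), $\mathbb E\chi\le C/L$. Since $\sum_yb_m(y)^2\le D\chi$, the first sum in $\gamma_m$ is at most $\sqrt{K_mD\chi}$.

For the second sum, break ties by a fixed order. Two distinct sequences have at most $B$ common neighbors. So the number of $y\sim z$ whose heaviest neighbor is not $z$ is at most
$$\min\{D,B\beta(z)/\hat p_m(z)\}\le\sqrt{DB\beta(z)/\hat p_m(z)}.$$
Multiplying by $\hat p_m(z)$ and summing over $z\in S_m$ gives at most $\sqrt{DBK_m\chi}$. Now use (1) and Cauchy–Schwarz.

(5) Let $\psi(t)=\log\mathbb E\,e^{t(f-\mathbb Ef)}\ge0$ under the uniform distribution. By convexity, the divergence is $\psi'(1)-\psi(1)\le\psi(2)$. The bounded differences inequality gives $\psi(t)\le t^2L\|f\|^2/8$. □

### A.2 Proof of Theorem 3.1 and Proposition 3.2

*Outline:* We represent the sample counts exactly by an urn, replace it by an explicit urn at a small cost in total variation, and bound the information in the explicit urn.

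**An exact urn.** Generate substitutions by placing marks on the tree at rate $\theta/2$ and applying the kernel $U=I+2Q_f/\theta$ at each mark. For a count vector $n$ of total $m$, let $\pi_n$ be the conditional law of $X_{m+1}$ given that $X_{1:m}$ has counts $n$.

Trace $m+1$ lineages back to their first event. With probability $m/(m+\theta)$ it is a merger. The sample is then a stationary $m$-sample with one uniformly chosen member duplicated. Otherwise the event is a mark, and the sample is a stationary $(m+1)$-sample with $U$ applied to one member. Hence the Markov chain
$$n\to n+e_y\quad\text{with probability}\quad\frac{n_y+\theta(\pi_nU)(y)}{m+\theta}, \tag{2}$$
started from the counts of $X_{1:m_0}$, has the law of the sample counts at every $m\ge m_0$.

Its frequencies $\hat p_m=n/m$ have drift $O(\theta/m^2)$, so they converge almost surely, and the limit has the law of $p_0$. Given the counts, or given $p_0$, the law of the data does not depend on $f$. The data can thus be simulated from this chain without knowing $f$.

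**An explicit urn.** Replace $\pi_n$ by $\hat p_m$ in Eqn. 2. The transition probabilities become
$$u^f_m(y)=\hat p_m(y)+\frac{2(\hat p_mQ_f)(y)}{m+\theta}.$$
Since $\pi_n=\mathbb E[p_0\mid n]$, Jensen's inequality and Lemma A.1 show that the two chains can be coupled to agree forever, except with probability
$$\sum_{m\ge m_0}\frac\theta m\,\mathbb E\|\hat p_m-p_0\|_1\le C\sum_{m\ge m_0}(L/m)^{3/2}\sqrt{\log m}=o(1).$$

**Information in the urn.** Let $\mathbb U_f$ be the law of the explicit urn, stopped at time $N$ or as soon as it has more than $\kappa$ distinct sequences. We claim that if $\|f\|\le\epsilon\le\Delta$, then
$$\mathrm{KL}(\mathbb U_f\|\mathbb U_0)\le C\epsilon^2\kappa. \tag{3}$$
For the initial state, reveal the tree of the first $m_0$ leaves and all sequences on it. The root contributes at most $\epsilon^2L/2$ by Lemma A.1, and each unit of branch length contributes at most $C\epsilon^2L$. The total is at most $C\epsilon^2L\log L$.

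Each later step contributes at most $\sum_y(u_m^f(y)-u_m^0(y))^2/u_m^0(y)$, where
$$|u_m^f(y)-u_m^0(y)|\le C\epsilon\,(b_m(y)+L\hat p_m(y))/m.$$
If $n_y=0$, then $u_m^0(y)\asymp u_m^f(y)\asymp b_m(y)/m$, so the term is at most $C\epsilon^2u_m^f(y)$. These probabilities sum in expectation to the expected number of novel sequences, which is at most $\kappa+1$.

If $n_y\ge1$, then $u_m^0(y)$ and $u_m^f(y)$ are both at least $n_y/(2m)$. As $b_m\le1$, the term is at most
$$C\epsilon^2\Big(\frac1{mn_y}+\frac{L^2\hat p_m(y)}{m^2}\Big).$$
The second part sums to $O(\epsilon^2)$. For the first, $1/n_y$ decreases in conditional expectation by at least $1/(4mn_y)$ at step $m$, and its total decrease is at most 1. Hence $\mathbb E\sum_m\sum_{y:n_y\ge1}1/(mn_y)\le4(\kappa+1)$. This proves Eqn. 3.

**Testing.** Take $T$ landscapes of norm at most $\epsilon$. A test among them based on the data yields a test based on the stopped urn, with success probability smaller by at most $0.1+o(1)$. By Fano's inequality, every test based on the data has average error at least
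$$0.9-o(1)-\frac{C\epsilon^2\kappa+\log2}{\log T}. \tag{4}$$
By a volume argument, the ball of radius $\epsilon$ in $\mathcal V$ contains $T\ge100^d$ points at mutual distance at least $\epsilon/100$. Choose $\epsilon=c\min\{1,\sqrt{d/\kappa}\}$ so that $\epsilon\le\Delta$ and $C\epsilon^2\kappa\le d/2$. Then Eqn. 4 exceeds $1/2$. Rounding $\tilde f$ to the nearest of these points proves Thm. 3.1.

For Prop. 3.2, each site mutates independently of its current letter when $f=0$. By Wright's formula, each one-site marginal of $p_0$ is $\mathrm{Dirichlet}(2g(0),\dots,2g(0))$. Subadditivity of entropy gives $\mathbb E\,\mathrm{KL}(q\|\mathrm{Uniform})\ge cL$. Apply Lemma A.1(5) to $\log q$, reading $\|\log q\|$ as infinite if $q$ has a zero. □

### A.3 Proof of Proposition 4.1

*Outline:* The next leaf joins the tree at a height whose conditional mean is close to $2/m$. The sequences at that height have nearly the composition $\hat p_m$.

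Let $H_m$ be the tree of the first $m$ leaves, together with all sequences on it up to height 1. Leaf $m+1$ merges with each lineage of $H_m$ at rate 1. Let $h$ be the height at which it joins, and let $j$ be the number of lineages of $H_m$ there. Then $\mathbb P(j=i)=2i/(m(m+1))$. Given $j$, the height $h$ is a sum of independent exponentials with total mean $2/j-2/(m+1)$. Therefore
$$\mathbb Eh=\frac2{m+1},\qquad \mathbb Eh^2+\mathbb E[h/j]\le\frac{C\log(m+1)}{m^2}. \tag{5}$$

**The height.** The conditional mean $F_m=\mathbb E[h\mid H_m]$ is given by $F_1=1$ and $F_i=(1-e^{-iT_i})/i+e^{-iT_i}F_{i-1}$. So
$$\frac{\partial F_m}{\partial T_i}=(1-iF_{i-1})\prod_{a=i}^me^{-aT_a}.$$
The two factors are independent. The first has second moment at most $C\log m$, by Eqn. 5 for $i-1$ leaves. The second has second moment $\prod_{a=i}^m\frac{a-1}{a+3}\le C(i/m)^4$.

For independent exponentials, the Poincaré inequality states that $\operatorname{Var}F\le4\sum_i(\mathbb ET_i)^2\,\mathbb E(\partial_iF)^2$ [20]. Thus $\operatorname{Var}F_m\le C\log m/m^3$. With Eqn. 5, this gives
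$$\mathbb E\big|\mathbb E[h1_{h<1}\mid H_m]-2/m\big|\le Cm^{-3/2}\log m. \tag{6}$$

**The composition.** On $\{h<1\}$, let $q$ be the empirical distribution of the $j$ sequences at height $h$. Let $v\le\min(j,V_m)$ be the size of its support.

Weight each of these lineages by its share of the $m$ leaves. The family sizes form a uniform composition independent of the sequences, so the resulting weight of $z$ has conditional mean $q(z)$ and variance at most $q(z)/j$. Each leaf differs from its ancestor with probability at most $\theta h/2$. Hence
$$\mathbb E[\|q-\hat p_m\|_1\mid h,j,q]\le\sqrt{v/j}+\theta h .$$

A sequence carried by $a$ of the lineages is absent from $S_m$ with probability at most $(1-e^{-\theta h/2})^a$. If $\theta h\le1$, then $a$ times this probability is at most $C\theta h$. In all cases, since $v\le j$,
$$\mathbb E[q(S_m^c)\mid h,j,q]\le C\theta h\sqrt{v/j}+\theta^2h^2 .$$
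By Cauchy–Schwarz, Eqn. 5 and Lemma A.1,
$$\mathbb E[h\sqrt{v/j}\,1_{h<1}]\le\sqrt{\mathbb E[h/j]\,\mathbb E[hV_m]}\le C\sqrt L\,m^{-3/2}\log^2m .$$

**Conclusion.** Given $H_m$ and a height $h<1$, the law of $X_{m+1}$ is $qe^{hQ_f}$. This is within $\theta^2h^2$ of $q+hqQ_f$ in $\ell_1$. For $y\notin S_m$ we have $\lambda_m^f(y)=\frac2m(\hat p_mQ_f)(y)$. So if we condition on $H_m$ in place of $X_{1:m}$, the quantity in the proposition is at most
$$\mathbb P(h\ge1)+\theta^2\mathbb Eh^2+\mathbb E\big[(q(S_m^c)+\theta h\|q-\hat p_m\|_1)1_{h<1}\big]$$
plus $\theta$ times the left side of Eqn. 6. Every term is at most $C(L/m)^{3/2}\log^2m$. Jensen's inequality passes the bound to $X_{1:m}$. □

### A.4 Proof of Theorem 4.2

We first define an auxiliary law $\tilde{\mathbb P}$. Draw $X_{1:m_0}$ from $\mathbb P_f$. At step $m\ge m_0$, proceed as follows.

1. With probability $\theta/m$, *call* a sequence $z$ drawn from $\hat p_m$.
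2. A called $z$ *proposes* each neighbor $y$ with probability $2Q_f(z,y)/\theta$, and otherwise proposes itself.
3. If a sequence outside $S_m$ is proposed, it becomes $X_{m+1}$. In all other cases, draw $X_{m+1}$ from $\mathbb P_f(\cdot\mid X_{1:m},X_{m+1}\in S_m)$.

Under $\tilde{\mathbb P}$, each $y\notin S_m$ has conditional probability exactly $\lambda_m^f(y)$. Coupling step by step and using Prop. 4.1, the laws of the infinite sequences satisfy
$$\mathrm{TV}(\mathbb P_f,\tilde{\mathbb P})\le CL^{-1/2}\log^2L. \tag{7}$$

Work under $\tilde{\mathbb P}$. For bounded functions $\psi_m(y)$ determined by $X_{1:m}$, write $\langle\psi\rangle=\sum_{m_0\le m<N}\sum_{y\notin S_m}\lambda_m^f(y)\psi_m(y)$. Since $1+x\le e^x$, the process $\exp(\sum_{m\in\mathcal N}\psi_m(X_{m+1})-\langle e^\psi-1\rangle)$ is a supermartingale in $N$. So for any $N\le\infty$, with probability at least $1-e^{-t}$,
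$$\sum_{m\in\mathcal N}\psi_m(X_{m+1})\le\langle e^\psi-1\rangle+t. \tag{8}$$

For $f'\in\mathcal M$, put $\phi_m=\log(\lambda_m^{f'}/\lambda_m^f)$, so that $|\phi_m|\le C$. Let $\mathcal D(f')=\langle\phi^2\rangle$. Apply Eqn. 8 with $t=\log(4|\mathcal M|/\delta)$ to $\psi=\phi/2$, $-\phi$, $\phi^2$ and $-\phi^2$. With probability at least $1-\delta$, every $f'\in\mathcal M$ satisfies
$$\begin{aligned}
\ell_N(f')-\ell_N(f)&\le-\langle(e^{\phi/2}-1)^2\rangle+2t\le-c\mathcal D(f')+2t,\\
\ell_N(f)-\ell_N(f')&\le\langle e^\phi+e^{-\phi}-2\rangle+t\le C\mathcal D(f')+t,\\
c\mathcal D(f')-t&\le\mathcal E_N(f')\le C\mathcal D(f')+t .
\end{aligned}$$
As $\hat f$ maximizes $\ell_N$, the first two lines give
$$\mathcal D(\hat f)\le C\min_{f'\in\mathcal M}\mathcal D(f')+Ct. \tag{9}$$
The third line converts this into the stated bound, and Eqn. 7 transfers it to $\mathbb P_f$. □

### A.5 Proof of Theorem 4.3

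Let $r=Q_{f'}-Q_f$, so that $|r(z,y)|\asymp|\nabla(f'-f)(z,y)|$ for $z\sim y$. Step $m$ contributes to $\mathcal D(f')$ an amount comparable to $G_m/m$, where
$$G_m=\sum_{y\notin S_m,\ b_m(y)>0}\frac1{b_m(y)}\Big(\sum_{z\sim y}\hat p_m(z)r(z,y)\Big)^2 .$$
The variance of a bounded variable is at most $C$ times the mass outside its largest atom. Apply this to $r(\cdot,y)$ under the weights $\hat p_m(z)/b_m(y)$ to get
$$0\le\sum_z\hat p_m(z)\sum_{y\sim z}r(z,y)^2-G_m\le CD\gamma_m .$$

Let $\Gamma$ be the average of $\gamma_m+\|\hat p_m-\hat p_N\|_1$ over $m_0\le m<N$, with weights $1/m$. These weights sum to order $\log N$ because $N\ge L^5$. So for all $f'\in\mathcal F$,
$$c\mathcal R_N(f')-C\Gamma\le\frac{\mathcal D(f')}{L\log N}\le C\mathcal R_N(f')+C\Gamma .$$
By Lemma A.1, $\mathbb E\Gamma\le C\sqrt{\log N/L}\le C/\log N$. Markov's inequality and Eqn. 9, each at level $\delta/2$, give the upper bound.

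For the lower bound, the Gilbert–Varshamov lemma provides at least $e^{L/8}$ vectors $\sigma\in\{0,1\}^L$ at mutual distance at least $L/4$. Put $f_\sigma(x)=\frac\epsilon B\sum_l\sigma_lx_l$, so $\|f_\sigma\|\le\epsilon$. Whatever the data, these landscapes are $\epsilon/(2B)$-separated in the observable seminorm that defines $\mathcal R_N$. Apply Eqn. 4 with $\kappa=CL\log N$ and $\epsilon^2=c/\log N$. □

### A.6 Proof of Theorem 5.1

*Outline:* First, we show that late novel sequences have widely separated frequencies. Sequence space is then explored by a randomized breadth-first search, and part (a) follows. Second, we find starting points from which the search covers large regions. Third, we show that these regions contain many mutations on which any two landscapes of order $k$ differ.

We work under $\tilde{\mathbb P}$, and use Eqn. 7 to transfer events about the leaves in either direction. Put
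$$\omega_n=(L\log n)^6,\qquad n_*=\lceil\exp(L^{200})\rceil .$$
A sequence is *late* if it first appears after index $n_*$.

**Lemma A.2** (Separation of scales). *W.h.p. the following hold.*

1. *For all $m\ge n\ge m_0$, we have $\min_{z\in S_n}\hat p_m(z)\ge1/(n\omega_n)$ and $\hat p_m(S_n^c)\le\omega_n/n$.*
2. *For all $n\ge m_0$, no sequence outside $S_n$ is called at a step $m\le\exp(n/\omega_n^2)$.*
3. *For all $n\ge m_0$, every neighbor of $S_n$ lies in $S_m$ once $m\ge\exp(n\omega_n^2)$.*
4. *If $z$ is late, the sequences that first appear after $z$ are not called until all neighbors of $z$ have appeared. Their total frequency is always at most $B^{-L}$ times that of $z$.*

*Proof.* (1) We argue under $\mathbb P_f$. Let $n=2^im_0$ and $v=1/(nL^2\log^3n)$. By Lemma A.1, some member of $S_n$ has $p_0$-probability below $v$ with probability at most $C/(L\log^2n)$. At most $1/v$ sequences have probability at least $v$. By Chernoff's bound, all of them have $\hat p_m\ge v/2$ for all $m\ge n\omega_n/4$, except with probability $Cv^{-2}\exp(-cL^4\log^3n)$. For smaller $m$, an observed sequence has frequency at least $1/m$.

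Given $p_0$ and $X_{1:n}$, the later leaves are i.i.d. The maximal inequality for averages gives
$$\mathbb P\Big(\sup_m\hat p_m(S_n^c)>\frac{\omega_n}{2n}\Big)\le\frac{CL\log n}{\omega_n}.$$
All these probabilities sum over $i\ge0$ to $o(1)$. For general $n$, round up to the grid $2^im_0$ for the first claim and down for the second.

(2) For $n=2^im_0$, count the calls to $S_n^c$ at those steps $m\le\exp(2n/\omega_n^2)$ where $\hat p_m(S_n^c)\le\omega_n/n$. The expected count is at most $2\theta/\omega_n$, which sums over $i$ to $o(1)$. For general $n$, round down.

(3) While the first bound in (1) holds, each unseen neighbor of $S_n$ appears at step $m$ with probability at least $c/(mn\omega_n)$. So the probability that (1) holds and (3) fails is at most $\sum_{n\ge m_0}nDe^{-c\omega_n}=o(1)$.

(4) Let $m\ge n_*$, $s=\log m$ and $n=\lfloor s/\omega_s^2\rfloor$. By (3), only sequences outside $S_n$ can have unseen neighbors at step $m$. By (1), the conditional probability of a novel sequence is then at most
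$$\frac\theta m\cdot\frac{\omega_n}n\le\frac{CL^{19}\log^{18}s}{ms}\le\frac{s^{-0.9}}m .$$
Consider only the steps at which this bound holds. The expected number of pairs of novel indices $n_*<a<a'$ with $\log a'<\log a+\sqrt{\log a}$ is at most $C\int_{L^{200}}^\infty s^{-1.8}\sqrt s\,ds=o(1)$. So w.h.p. there are no such pairs.

Suppose a late $z$ first appears at index $a$, and the next novel index is $a'$. Put $n=a'-1$. The sequences that appear after $z$ form $S_n^c$, and $n\ge ae^{\sqrt{\log a}}-1$. Since $\log a\ge L^{200}$,
$$n/\omega_n^2\ge a\omega_a^2,\qquad \omega_n/n\le B^{-L}/(a\omega_a).$$
Now (2) and (3) give the first claim, and (1) gives the second. □

**Proof of part (a).** By Lemma A.2(3), every sequence eventually appears. Call $y$ *regular* if it and all its neighbors are late. By Lemma A.1, w.h.p. the number of other sequences is at most $(D+1)K_{n_*}\le L^{203}$.

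Suppose a regular $y$ first appears as $X_{m+1}$. Its earliest neighbor lies in $S_m$. By Lemma A.2(4), that neighbor outweighs all the others combined by a factor $B^L$, under both $\hat p_m$ and $p_0$. It is therefore $y^+$, and
$$\log\frac{\lambda_m^{f'}(y)}{\lambda_m^f(y)}=\log\frac{g(\nabla f'(y^+,y))}{g(\nabla f(y^+,y))}+O(B^{-L}).$$
The other sequences contribute at most $C$ each to $\mathcal E_\infty$ and to $B^L\mathcal R_\infty$. Hence, for all $f'\in\mathcal F$,
$$cB^L\mathcal R_\infty(f')-CL^{203}\le\mathcal E_\infty(f')\le CB^L\mathcal R_\infty(f')+CL^{203}.$$
Apply Thm. 4.2 with $\delta=1/L$. □

For part (b), we must rule out that the edges $(y^+,y)$ almost always avoid some site or background. Put
$$n_1=L^{300},\qquad n_2=L^{400},\qquad J=\lceil\log^4L\rceil,\qquad \alpha=1/\log L .$$
For $z\in S_{n_2}$, let $E(z)$ be the set of sites at which $z$ differs from some member of $S_{n_2}$ within distance $J$ of $z$.

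**Lemma A.3** (Seeds). *W.h.p. there are $J$ sequences, called seeds, that first appear in $(n_1,2n_1]$ and have mutual distances greater than $L^{2/3}$. Moreover, each site belongs to $E(z)$ for at most $\log^2L$ seeds $z$.*

*Proof.* Choose seeds greedily as they appear. Let $\chi_m$ be the probability that two independent draws from $\hat p_m$ lie within distance $2L^{2/3}+2$. Every ball of radius $L^{2/3}+1$ has $\hat p_m$-mass at most $\sqrt{\chi_m}$. Until $J$ seeds have been found, step $m$ therefore produces one with conditional probability at least
$$\frac{cL}m\big(1-\gamma_m-J\sqrt{\chi_m}\big).$$
By Lemma A.1 and Markov's inequality, w.h.p. the bracket exceeds $1/2$ for at least half of the steps in $[n_1,2n_1)$. If this happens and the selection does not finish, the conditional probabilities sum to at least $cL$. Their sum has expectation at most $J$, so that event has probability $O(J/L)$.

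For the second claim, argue under $\mathbb P_f$. Divide the first $n_2$ leaves into clades by cutting their tree at height $L^{-1/2}$. Poisson tails, Lemma A.1(3) and a union bound show that w.h.p. distances within a clade are at most $L^{2/3}$ and distances between clades exceed $J$. The tree has length $O(\log L)$ w.h.p., so w.h.p. no site has more than $\log^2L$ substitutions below the cut. The seeds lie in different clades, and $l\in E(z)$ requires a substitution at $l$ in the clade of $z$. □

**Regions.** Condition on $X_{1:n_2}$. By Lemma A.3, at most $\log^3L$ seeds have $|E(z)|>\alpha L$. Discard them. For each remaining seed $z$, define a product measure $\nu_z$ on $\mathcal X$. At sites in $E(z)$ it copies $z$. At every other site it copies $z$ with probability $\alpha$ and otherwise draws a uniform letter. Then
$$\max_y\nu_z(y)\le(1/B+\alpha)^{(1-\alpha)L}\le B^{-L}e^{C\alpha L}. \tag{10}$$

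Let $Y_z$ be the set of $y$ such that $\operatorname{dist}(y,z)\ge L/3$ and $z$ is the unique nearest member of $S_{n_2}$ to $y$. We claim that $\nu_z(Y_z)=1-o(1)$.

Draw $y$ from $\nu_z$. The distance condition holds w.h.p. by binomial concentration. A competitor within distance $J$ of $z$ differs from $z$ only on $E(z)$, so it is strictly farther from $y$. For any other competitor $z'$, the difference $\operatorname{dist}(y,z')-\operatorname{dist}(y,z)$ is a sum of more than $J$ independent terms in $[-1,1]$, each with mean at least $\alpha$. By Hoeffding's inequality, some such difference is nonpositive with probability at most $n_2e^{-\alpha^2J/2}=o(1)$.

**Paths.** From step $n_2$ onward, let each sequence read its proposals from its own infinite i.i.d. list. The lists are independent of each other and of $X_{1:n_2}$. Define a path $P_z(y)$ from $z$ to $y$ by always moving to the first entry in the current sequence's list that is closer to $y$.

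**Lemma A.4.** *On the event of Lemma A.2, the last edge of $P_z(y)$ is $(y^+,y)$ for every $y\in Y_z$.*

*Proof.* Let $v_j$ be the first sequence to appear within distance $j$ of $y$. For $j_0=\operatorname{dist}(y,z)$ we have $v_{j_0}=z$. For $1\le j\le j_0$, the sequence $v_{j-1}$ lies outside $S_{n_2}$. It was therefore proposed by an earlier sequence $w$, which must be at distance exactly $j$ from $y$. We show by downward induction that $w=v_j$ and that $v_{j-1}$ is late.

Suppose $j=j_0$ and $w\ne z$. Then $w\notin S_{n_2}$. Since $n_2/\omega_{n_2}^2>2n_1\omega_{2n_1}^2$, Lemma A.2(2,3) shows that all neighbors of $z$ appear before $w$ is called. One of them is within distance $j-1$ of $y$, contradicting the definition of $v_{j-1}$. So $w=z$. Also $z\notin S_{n_1}$ is not called before step $\exp(n_1/\omega_{n_1}^2)>n_*$, so $v_{j_0-1}$ is late.

For $j<j_0$, the sequence $v_j$ is late, and any $w\ne v_j$ appears after it. Lemma A.2(4) gives the same contradiction.

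Finally, any earlier proposal by $v_j$ of a sequence closer to $y$ would have appeared before $v_{j-1}$. Hence $v_{j_0},\dots,v_0$ is the path $P_z(y)$. As $v_1$ is late, $y$ is regular and $v_1=y^+$. □

**Lemma A.5** (Coverage). *Let $f\in\mathcal F_k$ and $\mathcal M\subset\mathcal F_k$ with $\log|\mathcal M|\le CL^{k+1}$. W.h.p., every $f'\in\mathcal M$ satisfies*
$$\mathcal R_\infty(f')\ge e^{-CL/\log L}\|f'-f\|^2 .$$

*Proof.* **Step 1: locating a difference.** Let $\xi=f'-f$ with $\|\xi\|>0$. Write $\xi=\sum_{|I|\le k}\xi_I$ for its Hoeffding (ANOVA) decomposition under the uniform measure, and put $a_I=\max|\xi_I|$. Choose a nonempty $I$ that maximizes $(4L)^{|I|}a_I$. Then
$$a_I\ge L^{-C}\|\xi\|,\qquad\sum_{I'\supsetneq I}a_{I'}\le a_I\sum_{i\ge1}4^{-i}=a_I/3 .$$
Fix $l\in I$. For a seed $z$, let $y'$ denote $y$ with site $l$ reset to $z_l$.

Let $A_i$ average over site $i$. The operator $\prod_{i\in I}(\mathrm{Id}-A_i)$ acts only on the sites in $I$ and has sup norm at most $2^k$. It maps the function $y\mapsto\xi(y)-\xi(y')$ to $\sum_{I'\supseteq I}\xi_{I'}$. So for every assignment of the sites outside $I$, some assignment of $I$ satisfies
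$$|\xi(y)-\xi(y')|\ge2^{-k}\cdot\tfrac23a_I\ge L^{-C}\|\xi\|. \tag{11}$$
If $E(z)\cap I=\emptyset$, then Eqn. 11 has $\nu_z$-probability at least $(2B)^{-k}$. It also implies $y_l\ne z_l$.

**Step 2: the first steps of a path.** For fixed $y$, each step of $P_z(y)$ reads a new list. It chooses among the remaining sites with probabilities whose ratios are bounded by a constant.

Put $t=\lceil\log^2L\rceil$. Call a site *early* for $z$ if the set of $y\in Y_z$ whose path changes that site within $t$ steps has $\nu_z$-measure greater than $\alpha$. By Markov's inequality, a given site is early with probability at most $Ct/(\alpha L)$. This event depends only on lists within distance $t$ of $z$, so these events are independent across seeds. The probability that some site is early for two seeds is at most $L(CJt/(\alpha L))^2=o(1)$.

Thus w.h.p., for every $I$ with $|I|\le k$ and every $l\in I$, some remaining seed $z$ has $E(z)\cap I=\emptyset$ and $l$ not early. Indeed, at most $\log^3L+k\log^2L+1<J$ seeds are excluded.

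**Step 3: the last step of a path.** Fix $f'$ and a seed $z$, and condition on the lists at distance less than $t$ from $z$. Suppose that $E(z)\cap I=\emptyset$ and that $l$ is not early. Let $G$ be the set of $y\in Y_z$ that satisfy Eqn. 11 and whose path leaves $l$ unchanged for $t$ steps. Then $\nu_z(G)\ge c$.

Let $G'\subset G$ consist of those $y$ whose path changes $l$ last. Each $y\in G$ lies in $G'$ with conditional probability at least
$$\prod_{i=1}^{L-1}(1+C/i)^{-1}\ge L^{-C}.$$

To obtain concentration, partition the sequences at distance at least $t$ from $z$ into cells, according to the vertex that their path reaches after $t$ steps. The conditioning fixes these cells. Membership in a cell prescribes $t$ letters different from those of $z$, so each cell has $\nu_z$-measure at most $B^{-t}$.

If $v$ lies on $P_z(y)$, then $P_z(v)$ is an initial segment of $P_z(y)$. This is because, at each vertex before $v$, every move toward $v$ is also a move toward $y$, and the first listed move toward $y$ is a move toward $v$. Hence after $t$ steps each path stays within its own cell. Different cells therefore use disjoint sets of lists.

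It follows that $\nu_z(G')$ is a sum of independent variables in $[0,B^{-t}]$, with mean at least $L^{-C}$. By Chernoff's bound it is at least half its mean, except with probability $\exp(-L^{-C}B^t)$. Since $B^t$ exceeds every power of $L$, we can take a union bound over all $f'\in\mathcal M$ and all seeds.

For the seed supplied by Step 2, Eqn. 10 now gives $|G'|\ge B^Le^{-C\alpha L}$. For $y\in G'$, Lemma A.4 gives $y^+=y'$. Summing the square of Eqn. 11 over $G'$ proves the lemma. □

**Proof of part (b).** Functions of order $k$ form a space of dimension at most $CL^k$, so the net satisfies $\log|\mathcal M|\le CL^{k+1}$. It contains an $f'$ with $\mathcal R_\infty(f')\le B^{-2L}$. By part (a), w.h.p. $\mathcal R_\infty(\hat f)\le L^CB^{-L}$. Lemma A.5 then yields
$$\|\hat f-f\|^2\le B^{-L}e^{CL/\log L}.\qquad\square$$
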